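\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PoA}{\operatorname{PoA}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}

\begin{document}
\title{A Short Proof of a Sharp Price of Anarchy Bound\\
for Graph Coloring Games with Concave Payoff}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We consider the game in which each vertex of a graph picks a color from $1,\dots,k$
  and earns $f(d)$ from each neighbor whose color is at distance $d$ from her own.
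  Here $f$ is non-negative and concave on $[0,k]$, and not identically zero.
  Kliemann, Shirazi Sheykhdarabadi, and Srivastav (2015) showed that the price of anarchy
  of pure equilibria is at most $3$.
  They showed that it is at most $2$ if $f$ is non-decreasing,
  or if some best distance in $\{0,\dots,k-1\}$ is at most $\frac k2$.

  \smallskip
  We give a short, self-contained proof of their theorem, in which $3$ improves to $\frac94$.
  No smaller constant works for all $k$ and $f$.
  The main step is that, for a tent function with its peak at an integer $\ell$
  with $\frac k2\le\ell<k$, a mixture of at most four colors
  earns the same payoff against every color.
  This one computation yields the bound $\frac94$, the bound $2$ for non-decreasing $f$,
  and the matching lower bounds.
  Best distances up to $\frac k2$ take a few more lines.
\end{abstract}

\section{Model, Notation, Basic Notions}

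Fix an integer $k\ge2$ and write $[k]:=\{1,\dots,k\}$ for the set of \emph{colors}.
The players are the vertices of a finite simple graph $G=(V,E)$ with $m\ge1$ edges,
and $N(v)$ is the neighborhood of $v$.
Let $f\colon[0,k]\to\mathbb R_{\ge0}$ be concave.
Under a \emph{coloring} $c\colon V\to[k]$, the \emph{payoff} of $v$ and the \emph{welfare} are
\[
  \mu_v(c):=\sum_{w\in N(v)}f\bigl(\abs{c(v)-c(w)}\bigr)
  \qquad\text{and}\qquad
  W(c):=\sum_{v\in V}\mu_v(c).
\]
We call $c$ \emph{stable} if no player can raise her payoff by changing only her own color.
Such a change moves $W$ by twice the amount it moves her payoff,
so a coloring of maximum welfare $W_{\OPT}$ is stable.
The \emph{price of anarchy}~\cite{KP99} is
\[
  \PoA(G,k,f):=\max_{c\text{ stable}}\frac{W_{\OPT}}{W(c)}.
\]

Put $f^*:=\max\{f(0),f(1),\dots,f(k-1)\}$; we always assume $f^*>0$.
A \emph{peak} of $f$ is an integer $\ell\in\{0,\dots,k-1\}$ with $f(\ell)=f^*$.
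No edge pays more than $f^*$ to either endpoint, so $W_{\OPT}\le2mf^*$.
Multiplying $f$ by a positive constant leaves the price of anarchy unchanged.

\section{Previous, Related Work and Our Contribution}

\subsection*{Previous and Related Work}

If every neighbor of a different color pays $1$, the worst price of anarchy is $\frac{k}{k-1}$;
see Hoefer~\cite{Hoe07} and Kun, Powers, and Reyzin~\cite{KPR13}.
The latter authors asked about payoffs that depend on the distance between colors,
such as \emph{distance payoff} $f(x)=x$ and \emph{cyclic payoff} $f(x)=\min\{x,k-x\}$.

In 2015, Kliemann, Shirazi Sheykhdarabadi, and Srivastav~\cite{KSS15} introduced the model above.
Their main theorem bounds the price of anarchy by $2$ if $f$ is non-decreasing
or has a peak $\ell\le\floor{\frac k2}$, and by $3$ in general.
The value $2$ is attained by distance payoff and, for even $k$, by cyclic payoff.
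From computer experiments they expected that $3$ could be lowered to $2.5$.
We know of no later improvement or simplification.

Their method, the \emph{splitting technique}, compares a player's payoff
with a fixed weighted average of her possible deviations.
Averaging of this kind is known more generally as semi-smoothness;
see Anshelevich, Postl, and Wexler~\cite{APW13}, who apply it to the max-cut game among others.
In~\cite{KSS15}, increasing, decreasing, and cyclic payoffs are each treated on their own.
Of the remaining peaks, those left of the middle take five cases.
Those right of the middle take an auxiliary color, shown to exist by calculus,
and then four cases, one of them subdivided.
Each lower bound has its own stability check.

\subsection*{Our Contribution and Techniques}

For integers $\frac k2\le\ell\le k-1$ define
\begin{equation}\label{eq:Lambda}
  \Lambda(k,\ell):=\frac{\ell\,(6k-4\ell)}{k^2+2\ell-k}
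  =2+\frac{2\,(2\ell-k)(k-1-\ell)}{k^2+2\ell-k}.
\end{equation}
Let $f$ be non-negative and concave on $[0,k]$, with peak $\ell$. We prove the following.
\begin{itemize}
\item If $\ell\le\frac k2$, the price of anarchy is at most $2$ (Theorem~\ref{thm:left}).
\item If $\ell\ge\frac k2$, it is at most $\Lambda(k,\ell)$ (Theorem~\ref{thm:right}).
  This number is below $\frac94$, and it is $2$ for $\ell=k-1$,
  which covers non-decreasing $f$ (Corollary~\ref{cor:upper}).
\item For each $k$ and each integer $\frac k2\le\ell\le k-1$, some such $f$ attains $\Lambda(k,\ell)$
  on a complete bipartite graph (Theorem~\ref{thm:lower}).
  This gives both lower bounds of $2$ from~\cite{KSS15},
  and it shows that $\frac94$ is the supremum over all $G$, $k$, and $f$.
\end{itemize}
Together these statements contain the main theorem of~\cite{KSS15}.
Appendix~\ref{app} is not needed for them.
It recovers the finer bounds of~\cite{KSS15} for monotone $f$
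and gives the exact worst case of cyclic payoff for every $k$.

Several ingredients come from~\cite{KSS15}, and we prove them again where they are used.
These are the splitting lemma, the comparison of $f$ with a tent function,
and the use of two colors at distance $\ell$ near the middle when $\ell\le\frac k2$;
for that case we only shorten the verification.
Giving both sides of a complete bipartite graph the same colors
also occurs in two examples there.

The new ingredient is the choice of colors for $\ell\ge\frac k2$.
For the tent function $f$ with peak $\ell$, the map $x\mapsto f(x)$ bends downward at $x=\ell$,
while $x\mapsto f(\abs{x-\ell})$ bends upward at the same point.
With weights $2(k-\ell)$ and $k$ the two bends cancel, and the sum is affine.
Adding its mirror image makes it constant.
There is then no worst color to search for, and no stability to check in the lower bound,
because every player is indifferent between all colors.

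\subsection*{Open Problems}

The bound $2$ is best possible for the class of functions with a peak $\ell\le\frac k2$ when $k$ is even.
We do not determine the worst case for each individual peak $\ell<\frac k2$.

\section{The Splitting Technique}

We write a splitting as a list of colors, with repetitions in place of weights.
Part~(a) below is the splitting lemma of~\cite[Sec.~5]{KSS15} in this form.

\begin{lemma}\label{lem:split}
  Let $\lambda>0$ and $s_1,\dots,s_r\in[k]$, where $r\ge1$, and suppose that
  \begin{equation}\label{eq:star}\tag{$*$}
    \phi(p):=\sum_{j=1}^r f\bigl(\abs{s_j-p}\bigr)\ \ge\ \frac{rf^*}{\lambda}
    \qquad\text{for all }p\in[k].
  \end{equation}
  \begin{enumerate}
  \item[\textup{(a)}] Then $\PoA(G,k,f)\le\lambda$ for every graph $G$.
  \item[\textup{(b)}] If \eqref{eq:star} is an equality for all $p$, then $\PoA(K_{r,r},k,f)=\lambda$.
  \end{enumerate}
\end{lemma}

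\begin{proof}
  (a) In a stable coloring $c$, player $v$ gains nothing by moving to any $s_j$.
  Adding these $r$ inequalities gives
  \[
    r\,\mu_v(c)\ge\sum_{w\in N(v)}\phi\bigl(c(w)\bigr)\ge\deg(v)\,\frac{rf^*}{\lambda}.
  \]
  Summing over $v$, we get $W(c)\ge2mf^*/\lambda\ge W_{\OPT}/\lambda$.

  (b) Color each side of $K_{r,r}$ with $s_1,\dots,s_r$.
  A player earns $\phi(p)=rf^*/\lambda$ whichever color $p$ she takes, so this coloring is stable.
  Coloring one side $1$ and the other $\ell+1$, for a peak $\ell$, gives every player $rf^*$.
\end{proof}

\begin{remark}
  The upper bounds in~\cite{KSS15} are stated for the \emph{local parameter},
  the supremum of $\nu f^*/\max_{t\in[k]}\sum_{i=1}^\nu f(\abs{c_i-t})$
  over all non-empty lists $c_1,\dots,c_\nu\in[k]$.
  The averaging in~(a), with the $c_i$ as the neighbors' colors, bounds this quantity by $\lambda$ too.
  So all our upper bounds also hold for the local parameter.
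\end{remark}

\section{General Concave $f$}

Let $\ell$ be a peak of $f$, and scale so that $f(\ell)=f^*=1$.
Since $f$ is concave and $f(0),f(k)\ge0$, we have
\begin{equation}\label{eq:chord}
  f(x)\ge\frac{x}{\ell}\quad\text{on }[0,\ell]\ \ (\text{if }\ell>0),
  \qquad\qquad
  f(x)\ge\frac{k-x}{k-\ell}\quad\text{on }[\ell,k].
\end{equation}
This section uses nothing else about $f$.

\begin{theorem}\label{thm:left}
  If $f$ has a peak $\ell\le\frac k2$, then $\PoA(G,k,f)\le2$.
\end{theorem}

\begin{proof}
  Take the two colors $\ceil{\frac k2}$ and $\ceil{\frac k2}+\ell\le k$,
  and let $x\le y$ be their distances from $p\in[k]$.
  By Lemma~\ref{lem:split}(a), it suffices to show $f(x)+f(y)\ge1$.

  If $p$ lies strictly between the two colors, then $x+y=\ell$,
  and \eqref{eq:chord} gives $f(x)+f(y)\ge\frac{x+y}{\ell}=1$.

  Otherwise $y=x+\ell$, so $f(y)\ge1-\frac{x}{k-\ell}$.
  The missing amount $f(x)\ge\frac{x}{k-\ell}$ also follows from \eqref{eq:chord}:
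  for $x<\ell$ use $\ell\le k-\ell$,
  and for $x\ge\ell$ use $x\le\abs{p-\ceil{\frac k2}}\le\frac k2$, which gives $k-x\ge x$.
\end{proof}

\begin{theorem}\label{thm:right}
  If $f$ has a peak $\ell\ge\frac k2$, then $\PoA(G,k,f)\le\Lambda(k,\ell)$.
\end{theorem}

\begin{proof}
  For $x\in[0,k]$ we have $\abs{x-\ell}\le\ell$, because $k\le2\ell$. So \eqref{eq:chord} gives
  \begin{equation}\label{eq:key}
    \begin{aligned}
    \ell\,\Bigl(2(k-\ell)\,f(x)+k\,f\bigl(\abs{x-\ell}\bigr)\Bigr)
    &\ge
    \begin{cases}
      2(k-\ell)\,x+k\,(\ell-x)&\text{if }x\le\ell\\
      2\ell\,(k-x)+k\,(x-\ell)&\text{if }x\ge\ell
    \end{cases}\\
    &=k\ell-(2\ell-k)\,x .
    \end{aligned}
  \end{equation}
  List each of the colors $1$ and $k$ exactly $2(k-\ell)$ times,
  and append each of $\ell+1$ and $k-\ell$ exactly $k$ times.
  The list has length $r=6k-4\ell$.
  The distances from $p\in[k]$ to these four colors are, in order,
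  \[
    p-1,\qquad k-p,\qquad\abs{(p-1)-\ell},\qquad\abs{(k-p)-\ell}.
  \]
  Adding \eqref{eq:key} for $x=p-1$ and for $x=k-p$ therefore yields
  \begin{equation}\label{eq:sum}
    \ell\,\phi(p)\ge2k\ell-(2\ell-k)(k-1)=k^2+2\ell-k .
  \end{equation}
  This is \eqref{eq:star} with $\lambda=\Lambda(k,\ell)$, and Lemma~\ref{lem:split}(a) applies.
\end{proof}

\begin{corollary}\label{cor:upper}
  For every concave $f\colon[0,k]\to\mathbb R_{\ge0}$ with $f^*>0$ we have $\PoA(G,k,f)<\frac94$.
  If $f$ is also non-decreasing, then $\PoA(G,k,f)\le2$.
\end{corollary}

\begin{proof}
  By Theorem~\ref{thm:left} we may assume $\ell\ge\frac k2$.
  Consider the last fraction in \eqref{eq:Lambda}.
  Its denominator is at least $k^2$.
  Its numerator is the product of the non-negative numbers $2\ell-k$ and $2(k-1-\ell)$,
  whose sum is $k-2$, so it is less than $k^2/4$.
  Hence $\Lambda(k,\ell)<\frac94$.
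  A non-decreasing $f$ has the peak $\ell=k-1\ge\frac k2$, and $\Lambda(k,k-1)=2$.
\end{proof}

\section{Lower Bounds}

For an integer $\frac k2\le\ell\le k-1$, the \emph{tent function}
$f_\ell(x):=\min\{\frac x\ell,\frac{k-x}{k-\ell}\}$
is non-negative and concave on $[0,k]$, with peak $\ell$ and $f_\ell(\ell)=1$.

\begin{theorem}\label{thm:lower}
  Let $\frac k2\le\ell\le k-1$ be an integer and $r:=6k-4\ell$.
  Then $\PoA(K_{r,r},k,f_\ell)=\Lambda(k,\ell)$. In particular:
  \begin{enumerate}
  \item[\textup{(i)}] The bound $2$ is attained by distance payoff for every $k$,
    and by cyclic payoff for even $k$.
  \item[\textup{(ii)}] If $4$ divides $k$, the value $\frac{9k}{4k+2}$ is attained.
    So no constant below $\frac94$ bounds the price of anarchy for all $k$ and $f$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  For $f=f_\ell$, equality holds in \eqref{eq:chord}, hence in \eqref{eq:key} and \eqref{eq:sum}.
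  Now apply Lemma~\ref{lem:split}(b).
  For~(i), on the distances $0,\dots,k-1$ the functions $f_{k-1}$ and $f_{k/2}$
  are multiples of distance payoff and cyclic payoff, respectively,
  and \eqref{eq:Lambda} equals $2$ for both.
  For~(ii), take $\ell=\frac{3k}4$.
\end{proof}

\appendix
\section{Finer Bounds for Monotone and Cyclic Payoff}\label{app}

The first proposition combines the bounds of~\cite[Secs.~5 and~6]{KSS15}
for increasing and for decreasing functions, and uses the same two colors.
It needs concavity and non-negativity only on $[0,k-1]$.

\begin{proposition}
  If $f$ is concave and monotone on $[0,k-1]$, then
  $\PoA(G,k,f)\le\frac{2f^*}{f(0)+f(k-1)}$.
  For affine $f$, equality holds on $K_{2,2}$.
\end{proposition}

\begin{proof}
  Apply Lemma~\ref{lem:split} to the list $1,k$.
  Since $f$ lies on or above its chord over $[0,k-1]$, we have
  $\phi(p)=f(p-1)+f(k-p)\ge f(0)+f(k-1)$, with equality for affine $f$.
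  By monotonicity, $f(0)+f(k-1)\ge f^*>0$.
\end{proof}

For cyclic payoff and odd $k$, the bounds in~\cite{KSS15} are
$\frac32(1-\frac1k)$ from below and $2$ from above.
The exact value is $\frac{2k}{k+1}$.

\begin{proposition}
  For cyclic payoff, $\max_G\PoA(G,k,f)=k/\ceil{\frac k2}$.
  The maximum is attained on $K_{k,k}$, and for even $k$ also on the $4$-cycle.
\end{proposition}

\begin{proof}
  Here $f(\abs{s-p})$ is the distance between $s$ and $p$ on the cycle $\mathbb Z_k$,
  and $f^*=\floor{\frac k2}$.
  For the list $1,\dots,k$ we thus have
  $\phi(p)=\sum_{i=0}^{k-1}\min\{i,k-i\}=\floor{\frac k2}\ceil{\frac k2}$ for all $p$.
  For even $k$, the antipodal pair $1,\frac k2+1$ has $\phi(p)=\frac k2$ for all $p$.
  Apply Lemma~\ref{lem:split} to each list.
\end{proof}

\end{document}
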